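\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rct}{\textnormal{rct}}
\newcommand{\obs}{\textnormal{obs}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\real}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\hel}{\mathrm{Hel}^2}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cp}{\mathcal{P}}

\title{Transporting treatment effects by calibration\\ with the fewest observational samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment effect can be transported from an experiment of size $n$ to the population behind an observational dataset of size $N$ by regressing the experimental effects on the observational treatment-control contrast. \citet{li2026} obtained efficient inference for the resulting estimand when the contrast is estimated with root mean square error $o_p(n^{-1/2})$. We give a corrected calibration that has the same limit distribution under a weaker rate condition, and we determine how large $N$ must be for any method to reach this limit. Suppose there are $d$ covariates, the contrast has H\"older smoothness $s$, and the smoothness indices of the observational propensity score and control regression sum to $t$. The condition is $N/n^{\rho}\to\infty$, where
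$\rho=\max\{1,\frac{d}{2s},\frac12+\frac{d}{4t},\frac{d}{4s}+\frac{d}{4t}\}$.
It is necessary at every level of smoothness, and it is sufficient at every level if the observational covariate density is known. If that density is unknown and has no smoothness, the condition remains sufficient whenever $t\geq\min(s,d/2)$ or neither of the two indices exceeds one. The original rate condition requires polynomially more observational data, by a factor as large as $n$. Our method needs neither positivity nor an estimate of the sampling propensity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An experiment often covers only part of the population about which a decision must be made. Observational records may cover all of it, but comparisons of their treated and untreated units can be distorted by confounding and measurement error. One remedy is to learn the shape of the treatment effect from the observational records and to use the experiment to put that shape on the right scale. For example, \citet{kluger2022} calibrated satellite-based estimates of the effect of crop rotation against field experiments at a small number of sites.

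\citet{li2026} turned this idea into a method for causal transportation. The method estimates the observational treatment-control contrast $\Delta$, regresses the $n$ experimental effects on a few functions of the estimate, and averages the fitted values over the $N$ observational units. Its target $\bar\tau$ is identified without positivity, and equals the transported average treatment effect if the calibration model is correct. Theorem~1 of that paper states that the estimator has the same normal limit as an oracle who knows $\Delta$, provided that $n/N\to0$ and $\Delta$ is estimated with root mean square error $o_p(n^{-1/2})$.

The second condition asks that a whole function be known more precisely than the scalar we wish to report. If $\Delta$ has $s$ derivatives in $d$ dimensions, it forces $N\gg n^{1+d/(2s)}$. With two covariates and Lipschitz regression functions, the observational dataset must already be much larger than the square of the experiment.

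We show that much of this requirement can be removed. Our estimator uses two estimates of $\Delta$: a pilot with error $o_p(n^{-1/4})$, and an undersmoothed estimate that may converge arbitrarily slowly as long as each fixed weighted average of its error is small (Theorem~\ref{thm:general}). In H\"older models we construct such estimates (Theorem~\ref{thm:upper}) and prove a lower bound for all estimators of $\bar\tau$ (Theorem~\ref{thm:lower}). When the two observational outcome regressions have smoothness $s$, the requirement
\[
N\gg n^{1+d/(2s)}\qquad\text{is replaced by}\qquad N\gg n^{\max\{1,\,d/(2s)\}},
\]
and the latter is necessary and sufficient, with no logarithmic gap. In the example above, $N\gg n^2$ becomes $N\gg n$. We also treat contrasts that are smoother than the individual regressions, where two further regimes appear. Our bounds match everywhere if the observational covariate density is known. If it is unknown, they match outside one range of smoothness indices, described after Corollary~\ref{cor:iff}.

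\subsection{Related work}

Correcting an observational effect estimate with a parametric model fitted to an experiment was proposed by \citet{kallus2018}. The estimand $\bar\tau$, the oracle variance and the efficient influence function are due to \citet{li2026}, who also notes that a one-step estimator could be built from that influence function. Such an estimator needs a weight involving the ratio of the two covariate densities and the true conditional average treatment effect (CATE). The usual analysis \citep{chernozhukov2018} improves on the plug-in rate only to the extent that this weight can be learned. In our model both functions are merely bounded.

The closest results on unequal sample sizes concern matching. \citet{abadie2006} observed that matching bias is negligible when the pool of potential matches grows quickly enough. \citet{holzmann2024} estimate the mean of an $s$-smooth regression function, learned from $N$ points and averaged over $n$ others, with mean squared error $O(n^{-1}+N^{-1}+N^{-2s/d})$ and no smoothness of the densities. For that linear functional, their upper bound corresponds to the first two terms of our $\rho$. Our estimand is nonlinear in $\Delta$, the contrast may be masked by rougher nuisance functions, and we prove that all four terms are necessary. Linearizing around a pilot is a classical device \citep{birge1995}, and undersmoothing on separate folds is developed by \citet{newey2018} and \citet{mcclean2024}.

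We also draw on the minimax theory for estimating the function $\Delta$ itself, pointwise \citep{kennedy2024,hou2026} and in $L^2$ \citep{liu2026}. With a known density, our local estimating equations are second-order $U$-statistics as in \citet{robins2008} and \citet{kennedy2024}. With an unknown density, they use the polynomial-cancelling contrasts of \citet{hou2026}; see \citet{dobriban2026} for a related two-scale construction in variance estimation. We solve these equations in a different way, because we need a bias far smaller than the pointwise standard deviation. Our lower bound uses random-sign mixtures in the manner of \citet{robins2009} and \citet{kennedy2024}, with signs shared between the two datasets.

Section~\ref{sec:estimand} defines the estimand. Section~\ref{sec:estimation} presents the estimator and a guarantee for general learners. Section~\ref{sec:size} gives the sample size threshold, and Section~\ref{sec:conclusion} discusses what remains open. The appendices contain the proofs and the construction of the contrast estimates.

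\section{The estimand}
\label{sec:estimand}

We use the setting of \citet{li2026}. The experiment supplies i.i.d.\ pairs $(D_i,X_i)$, $i=1,\ldots,n$, where $D_i$ measures the treatment effect and $\mu(x)=\e_{\rct}[D\mid X=x]$ is the CATE. An independent dataset supplies $N$ i.i.d.\ triples $(Y_i,Z_i,X_i)$ consisting of an outcome, a binary treatment and covariates. The two covariate densities are $f_{\rct}$ and $f_{\obs}$. Let
\[
r(x)=\e_{\obs}[Z\mid X=x],\qquad m_z(x)=\e_{\obs}[Y\mid X=x,Z=z],\qquad \Delta=m_1-m_0 .
\]
For a fixed basis $\psi:\real\to\real^p$, such as $\psi(a)=(1,a)^\top$, put
\[
u=\e_{\obs}[\psi(\Delta(X))],\qquad G=\e_{\rct}[\psi(\Delta(X))\psi(\Delta(X))^\top],\qquad v=\e_{\rct}[D\psi(\Delta(X))].
\]
The least squares coefficient of $D$ on $\psi(\Delta(X))$ is $\bar\beta=G^{-1}v$. The estimand is the observational mean of the fitted values,
\[
\bar\tau=u^\top G^{-1}v .
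\]
We do not assume that $\mu=\bar\beta^\top\psi(\Delta)$. With $\bar\alpha=G^{-1}u$, define
\[
\varphi(D,X)=\bar\alpha^\top\psi(\Delta(X))\,\{D-\bar\beta^\top\psi(\Delta(X))\},\qquad \Sigma=\e_{\rct}[\varphi(D,X)^2].
\]
Here $\Sigma$ is the asymptotic variance in Theorem~1 of \citet{li2026}. By Theorem~2 there, it is also the limit of the rescaled efficiency bound as $n/N\to0$.

\begin{assumption}
\label{assump:regular}
The basis $\psi$ is twice continuously differentiable and $f_{\obs}$ dominates $f_{\rct}$. For a constant $L\geq2$, we have $|\Delta|\leq L$, $\e_{\rct}[D^4\mid X]\leq L$, $\lambda_{\min}(G)\geq1/L$ and $\Sigma\geq1/L$.
\end{assumption}

These boundedness and differentiability conditions take the place of the moment conditions in \citet{li2026}. They let the data distribution change with $n$, which we allow throughout. Limits are taken as $n\to\infty$ with $N=N(n)\to\infty$, and a statement holds \emph{uniformly} over a model if it holds along every sequence of distributions in the model. We write $\pn$ for the average over the experimental sample, and $\lesssim$ and $\asymp$ for comparisons up to constants that depend only on the fixed parameters of the model.

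\section{Estimation and inference}
\label{sec:estimation}

The procedure has five steps.
\begin{enumerate}
\item Divide the observational dataset into a training half and an evaluation half $\ci$.
\item From the training half, compute a pilot estimate $\hat\Delta$, truncated to $[-L,L]$, and a second estimate $\tilde\Delta$.
\item For a differentiable function $F$, let
$F^\dagger(x)=F(\hat\Delta(x))+\dot F(\hat\Delta(x))\{\tilde\Delta(x)-\hat\Delta(x)\}$.
Compute
\[
\tilde u=\frac1{|\ci|}\sum_{i\in\ci}\psi^\dagger(X_i),\qquad \tilde G=\pn[(\psi\psi^\top)^\dagger(X)],\qquad \tilde v=\pn[D\psi^\dagger(X)].
\]
\item Set $\tilde\tau=\tilde u^\top\tilde G^{-1}\tilde v$.
\item Let $\tilde\varphi$ be $\varphi$ with $(\bar\alpha,\bar\beta,\Delta)$ replaced by $(\tilde G^{-1}\tilde u,\tilde G^{-1}\tilde v,\hat\Delta)$, and let $\tilde\Sigma=\pn[\tilde\varphi^2]$. Report the interval
\begin{equation}
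\label{eq:ci}
\tilde\tau\pm z_{1-\alpha/2}(\tilde\Sigma/n)^{1/2},
\end{equation}
where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{enumerate}
Taking $\tilde\Delta=\hat\Delta$ gives a single-split version of the estimator of \citet{li2026}.

The error of $\tilde\Delta$ enters step~3 only through weighted averages, so we measure it in two ways. Let $\langle f,g\rangle=\e_{\rct}[f(X)g(X)]+\e_{\obs}[f(X)g(X)]$, with norm $\|\cdot\|$. Let $\cg$ be any $\sigma$-field that is determined by the training data (including any auxiliary randomization) and makes $\hat\Delta$ measurable. The \emph{strong error} $S$ and \emph{weak error} $W$ are given by
\[
S^2=\e\Big[\sup_{\|c\|\leq1}\langle c,\tilde\Delta-\Delta\rangle^2\,\Big|\,\cg\Big]=\e\big[\|\tilde\Delta-\Delta\|^2\mid\cg\big],\qquad
W^2=\sup_{\|c\|\leq1}\e\big[\langle c,\tilde\Delta-\Delta\rangle^2\mid\cg\big].
\]
Thus $S^2$ is the trace of the second moment operator of the error, and $W^2$ is its largest eigenvalue. For a regression fitted separately on cubes of side $h$, noise contributes about $1/(Nh^d)$ to $S^2$ but only about $1/N$ to $W^2$. Shrinking $h$ therefore reduces bias without inflating the weak error.

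One cannot simply use such a noisy estimate as a regressor, since least squares would then suffer an errors-in-variables bias of order $S^2$. Step~3 is linear in $\tilde\Delta$, which replaces this bias by the squared error of the pilot.

\begin{theorem}
\label{thm:general}
Suppose Assumption~\ref{assump:regular} holds and
$\|\hat\Delta-\Delta\|^2+W+S/\sqrt{\min(n,N)}=O_p(\epsilon_n)$
for some $\epsilon_n\to0$. Then $\tilde\Sigma-\Sigma=o_p(1)$ and
\[
\tilde\tau-\bar\tau=\pn\varphi+O_p(\epsilon_n+N^{-1/2}+n^{-1}).
\]
In particular, if $n/N\to0$ and
\begin{equation}
\label{eq:rates}
\|\hat\Delta-\Delta\|=o_p(n^{-1/4}),\qquad S=o_p(1),\qquad W=o_p(n^{-1/2}),
\end{equation}
then
\begin{equation}
\label{eq:clt}
\sqrt{n/\Sigma}\,(\tilde\tau-\bar\tau)\stackrel{d}{\to}\mathcal N(0,1),
\end{equation}
and the interval~\eqref{eq:ci} covers $\bar\tau$ with probability tending to $1-\alpha$.
\end{theorem}

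If $\tilde\Delta=\hat\Delta$, then $S=W=\|\hat\Delta-\Delta\|$, and \eqref{eq:rates} reduces to the rate condition of \citet{li2026} for the linear basis. The next section shows that \eqref{eq:rates} can be met at sample sizes where no learner meets the original condition.

\section{The observational sample size needed for efficiency}
\label{sec:size}

For $a>0$, let $\ch^a$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil a\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older continuous with exponent $a-\lceil a\rceil+1$ and constant $L$.

\begin{assumption}
\label{assump:holder}
The covariates lie in $[0,1]^d$ and have Lebesgue densities with $1/L\leq f_{\obs}\leq L$ and $f_{\rct}\leq L$. Also $1/L\leq r\leq1-1/L$ and $\e_{\obs}[Y^2\mid X,Z]\leq L$. For some $s,s_r,s_m>0$, we have $\Delta\in\ch^s$, $r\in\ch^{s_r}$ and $m_0\in\ch^{s_m}$.
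\end{assumption}

Let $\cp$ be the model defined by Assumptions~\ref{assump:regular} and~\ref{assump:holder}. It imposes no smoothness on $\mu$, $f_{\rct}$ or $f_{\obs}$. It does not impose positivity, since $f_{\rct}$ may vanish. Put
\[
t=s_r+s_m,\qquad t_1=\min(s_r,1)+\min(s_m,1),\qquad A=\max\Big\{1,\frac d{2s}\Big\},
\]
and define
\begin{align*}
\rho&=\max\Big\{A,\frac{At+d/2}{2t}\Big\}=\max\Big\{1,\ \frac d{2s},\ \frac12+\frac d{4t},\ \frac d{4s}+\frac d{4t}\Big\},\\
\rho_1&=\max\Big\{A,\frac{At_1+d/2}{t+t_1}\Big\},\qquad
\rho_0=\max\Big\{1+\frac d{2s},\ \frac12+\frac d{4s}+\frac d{4t}\Big\}.
\end{align*}
The second entry of $\rho_1$ is a weighted average of $A$ and $d/(2t)$. Hence $\rho_1=\rho=A$ when $t\geq\min(s,d/2)$. Also $\rho_1=\rho$ when $s_r,s_m\leq1$, since then $t_1=t$.

Both estimates in step~2 come from the following family, which is constructed in Appendix~\ref{app:contrast}. The parameter $M$ acts as an effective sample size. Reducing it restricts the comparisons between treated and control units to closer pairs, which lowers the bias $\kappa$ caused by $r$ and $m_0$. We call the numbers $1,\frac12,\frac14,\ldots$ dyadic.

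\begin{proposition}
\label{prop:contrast}
Let $t_*=t$ if $f_{\obs}$ is known and $t_*=t_1$ otherwise. There is a constant $K_0\geq1$ with the following property. Let $M\to\infty$ with $M\leq N$, let $h$ be dyadic with $Mh^d\geq K_0$, and put $\kappa=N^{-t/d}(M/N)^{t_*/d}$. There are an estimate of $\Delta$, computed from a Poisson number of observational triples with mean $N/8$, and a $\sigma$-field $\cg$ such that, uniformly over $\cp$,
\[
W=O_p\big(h^s+\kappa+M^{-1/2}\big),\qquad S=O_p\big(h^s+\kappa+(Mh^d)^{-1/2}\big).
\]
\end{proposition}

To make $W=o_p(n^{-1/2})$ and $S=o_p(1)$ with these bounds, we need $M\gg n^A$. At that value of $M$, a larger bandwidth already gives a pilot with error $o_p(n^{-1/4})$, because $1+d/(2s)\leq2A$. The nonlinearity of $\bar\tau$ therefore costs no additional data.

\begin{theorem}
\label{thm:upper}
Let $n_*=N^{1/\rho}$ if $f_{\obs}$ is known and $n_*=N^{1/\rho_1}$ otherwise. There are estimates $\hat\Delta$ and $\tilde\Delta$, tuned using $(n,N,d,s,s_r,s_m,L)$, such that uniformly over $\cp$,
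\[
\tilde\tau-\bar\tau=\pn\varphi+O_p\big((nn_*)^{-1/4}+n_*^{-1/2}+n^{-1}\big).
\]
If $n=O(n_*)$, then $\tilde\tau$ is uniformly $n^{1/2}$-consistent. If $n=o(n_*)$, then \eqref{eq:clt} holds and the interval~\eqref{eq:ci} has limiting coverage $1-\alpha$, both uniformly over $\cp$.
\end{theorem}

Our next result applies to all estimators. Let $\cp_0$ consist of the members of $\cp$ with $f_{\obs}\equiv1$.

\begin{theorem}
\label{thm:lower}
Suppose that $p\geq2$, that the components of $\psi$ are linearly independent and include the constant $1$, and that $L$ is large enough in terms of $(\psi,d,s,s_r,s_m)$.
\begin{enumerate}
\item[(a)] If some estimator of $\bar\tau$ is $n^{1/2}$-consistent uniformly over $\cp_0$, then $\liminf N/n^\rho>0$.
\item[(b)] If some estimator of $\bar\tau$ satisfies \eqref{eq:clt} uniformly over $\cp_0$, then $N/n^\rho\to\infty$.
\item[(c)] If some estimator $\hat\Delta$ satisfies $\int|\psi(\hat\Delta)-\psi(\Delta)|^2f_{\obs}=o_p(n^{-1})$ uniformly over $\cp_0$, then $N/n^{\rho_0}\to\infty$.
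\end{enumerate}
\end{theorem}

Part~(c) gives the cost of the rate condition in \citet{li2026}. Its exponent is that of the $L^2$ lower bound of \citet{liu2026}, and we include it only to make the comparison within a single model. The distributions used to prove Theorem~\ref{thm:lower} satisfy positivity, so assuming positivity would not lower the threshold. Combining the two theorems gives the following characterization.

\begin{corollary}
\label{cor:iff}
Under the conditions of Theorem~\ref{thm:lower}, suppose that $f_{\obs}$ is known, or $t\geq\min(s,d/2)$, or $s_r,s_m\leq1$. Then, uniformly over $\cp$, the rate $n^{-1/2}$ is attainable if and only if $\liminf N/n^\rho>0$, and the oracle limit~\eqref{eq:clt} is attainable if and only if $N/n^\rho\to\infty$.
\end{corollary}

The second case includes every model in which $m_0$ and $m_1$ both have smoothness $s$. The corollary leaves out only the case in which $f_{\obs}$ is unknown, $\max(s_r,s_m)>1$ and $t<\min(s,d/2)$. There we prove that $N\gg n^{\rho}$ is necessary and $N\gg n^{\rho_1}$ is sufficient, and we do not close the gap.

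The saving $\rho_0-\rho$ always lies between $\frac12\min\{1,d/(2s)\}$ and $\min\{1,d/(2s)\}$. It equals one, a full factor of $n$, when $s\leq\min(t,d/2)$. Table~\ref{table:exponents} gives some examples.

\begin{table}[!ht]
\centering
\caption{Observational sample sizes in four models covered by Corollary~\ref{cor:iff} with $f_{\obs}$ unknown.}
\label{table:exponents}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & $s$ & $s_r=s_m$ & Original rate condition requires & Necessary and sufficient for \eqref{eq:clt}\\
\hline
2 & 1 & 1 & $N\gg n^{2}$ & $N\gg n$\\
10 & 2 & 2 & $N\gg n^{7/2}$ & $N\gg n^{5/2}$\\
4 & 4 & 1/2 & $N\gg n^{7/4}$ & $N\gg n^{3/2}$\\
8 & 2 & 1/2 & $N\gg n^{7/2}$ & $N\gg n^{3}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Efficient inference for the calibrated estimand does not require the observational contrast to be estimated more accurately than the estimand itself. It is enough to have a moderately accurate pilot and a second estimate whose weighted averages are accurate. In the cases of Corollary~\ref{cor:iff}, this lowers the observational sample size to the smallest order that any method can achieve.

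For the remaining case, the lower bounds of \citet{aronow2026} and \citet{hou2026} in related problems suggest that $\rho_1$ is the correct exponent, but we have not proved this. Our contrast estimates are designed to establish the threshold. They use the smoothness indices, and we have not studied their finite-sample performance. Since Theorem~\ref{thm:general} applies to any learner, it would be useful to bound the weak error of methods used in practice, such as forests with small leaves.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $G_n=\pn[\psi(\Delta)\psi(\Delta)^\top]$ and $v_n=\pn[D\psi(\Delta)]$. They differ from $G$ and $v$ by $O_p(n^{-1/2})$. By Assumption~\ref{assump:regular}, the map $(u,G,v)\mapsto u^\top G^{-1}v$ has bounded first and second derivatives on a ball of fixed radius around the true value. Therefore
\begin{equation}
\label{eq:oracle}
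u^\top G_n^{-1}v_n=\bar\tau+\bar\alpha^\top(v_n-G_n\bar\beta)+O_p(n^{-1})=\bar\tau+\pn\varphi+O_p(n^{-1}).
\end{equation}

Let $F$ be an entry of $\psi$ or $\psi\psi^\top$, and let $w$ be either $1$ or $D$. Since $\Delta$ and $\hat\Delta$ take values in $[-L,L]$, Taylor's theorem gives
\[
F^\dagger-F(\Delta)=\dot F(\hat\Delta)(\tilde\Delta-\Delta)+R,\qquad |R|\lesssim(\hat\Delta-\Delta)^2 .
\]
Condition on the training data. The mean of $\pn|wR|$ is $\lesssim\|\hat\Delta-\Delta\|^2$. The average $\pn[w\dot F(\hat\Delta)(\tilde\Delta-\Delta)]$ has variance $\lesssim\|\tilde\Delta-\Delta\|^2/n$ and mean $\langle c,\tilde\Delta-\Delta\rangle$, where
\[
c(x)=\e_{\rct}[w\mid X=x]\;\dot F(\hat\Delta(x))\;\frac{f_{\rct}(x)}{f_{\rct}(x)+f_{\obs}(x)} .
\]
The function $c$ is bounded and $\cg$-measurable. Hence the second moment of this average given $\cg$ is $\lesssim W^2+S^2/n$. By the conditional Markov inequality, $\tilde G-G_n$ and $\tilde v-v_n$ are $O_p(\epsilon_n)$.

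The same argument applies to the evaluation half, with $|\ci|$ in place of $n$ and $f_{\obs}$ in the numerator of $c$. It gives
\[
\tilde u=|\ci|^{-1}\sum_{i\in\ci}\psi(\Delta(X_i))+O_p(\epsilon_n)=u+O_p(\epsilon_n+N^{-1/2}).
\]
So $\tilde G$ is invertible with probability tending to one, and $\tilde\tau=u^\top G_n^{-1}v_n+O_p(\epsilon_n+N^{-1/2})$. With \eqref{eq:oracle}, this proves the expansion.

These bounds also show that $\xi=|\tilde G^{-1}\tilde u-\bar\alpha|+|\tilde G^{-1}\tilde v-\bar\beta|$ is $o_p(1)$. When $\xi\leq1$,
\[
|\tilde\varphi^2-\varphi^2|\lesssim(1+D^2)(\xi+|\hat\Delta-\Delta|),
\]
so $\tilde\Sigma=\pn\varphi^2+o_p(1)$. Since $\e_{\rct}\varphi^4\lesssim1$ and $\Sigma\geq1/L$, Chebyshev's inequality gives $\pn\varphi^2=\Sigma+o_p(1)$, and Lyapunov's theorem gives $\sqrt{n/\Sigma}\,\pn\varphi\stackrel d\to\mathcal N(0,1)$. Under \eqref{eq:rates} and $n/N\to0$ we may take $\epsilon_n=o(n^{-1/2})$, and the remaining claims follow from Slutsky's lemma. \qed

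\subsection{Proof of Theorem~\ref{thm:upper}}

We apply Proposition~\ref{prop:contrast} to two independent Poisson samples, one for $\hat\Delta$ and one for $\tilde\Delta$. Their total size has mean $N/4$, so the training half can supply them with probability tending to one. We may therefore argue as if training observations were unlimited; the proof of Theorem~\ref{thm:general} uses only that they are independent of the other data. Adding the first sample to the $\sigma$-field of the second makes $\hat\Delta$ measurable and does not change $S$ or $W$.

For both estimates take $M=n_*^A$. Write $N=n_*^{\rho_*}$, where $\rho_*$ is $\rho$ or $\rho_1$. By definition $\rho_*\geq A$ and $\rho_*(t+t_*)\geq At_*+d/2$. Thus $n_*\leq M\leq N$ and
\[
\kappa=n_*^{\{At_*-\rho_*(t+t_*)\}/d}\leq n_*^{-1/2}.
\]

For the pilot take $h\asymp M^{-1/(2s+d)}$. Truncation cannot increase its error, and $1+d/(2s)\leq2A$, so
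\[
\|\hat\Delta-\Delta\|^2=O_p\big(M^{-2s/(2s+d)}+\kappa^2\big)=O_p(n_*^{-1/2}).
\]

For $\tilde\Delta$, let $\lambda=\max(1,n_*/n)$ and let $h$ be the smallest dyadic number with $Mh^d\geq K_0\lambda^{1/2}$. It exists for large $N$ because $\lambda\leq n_*\leq M$. Using $A\geq1$ and then $As/d\geq1/2$,
\[
h^s\lesssim(\lambda^{1/2}/n_*^A)^{s/d}\leq(\lambda^{1/2}/n_*)^{As/d}\leq\lambda^{1/4}n_*^{-1/2}\leq\epsilon_n,
\qquad\epsilon_n:=(nn_*)^{-1/4}+n_*^{-1/2}.
\]
Hence $W=O_p(\epsilon_n)$ and $S=O_p(\epsilon_n+\lambda^{-1/4})$. Finally, $\lambda^{-1/4}n^{-1/2}\leq(nn_*)^{-1/4}$ and $N^{-1/2}\leq n_*^{-1/2}$, so $S/\sqrt{\min(n,N)}=O_p(\epsilon_n)$. Theorem~\ref{thm:general} gives the expansion. If $n=o(n_*)$, then $n/N\to0$ and \eqref{eq:rates} holds, which gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb $\mu$ and $\Delta$ by bumps whose signs are either all equal or all opposite. An accurate estimator of $\bar\tau$ would reveal which is the case, and we show that the data do not. We write $\hel(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, is subadditive over products, and is at least the squared total variation distance.

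\paragraph{The base point.}
The components of $\psi$ are linearly independent on some bounded interval. After rescaling $Y$, which changes only how large $L$ must be, we may take the interval to be $[-1/4,1/4]$. Let $\Delta_0(x)=(2x_1-1)/4$ and $f_{\obs}\equiv1$. Since $\psi(\Delta_0)$ is not constant, there is a continuous positive density $f_0$ with $\int\psi(\Delta_0)f_0\neq\int\psi(\Delta_0)$. Set $f_{\rct}=f_0$, and let $u_0,G_0,\bar\alpha_0$ be the corresponding values of $u,G,\bar\alpha$. The matrix $G_0$ is positive definite.

The function $\bar\alpha_0^\top\psi(\Delta_0)$ is not constant. If it were equal to $a$, then $u_0=G_0\bar\alpha_0=a\int\psi(\Delta_0)f_0$, and the intercept coordinate would give $a=1$, contrary to the choice of $f_0$. So the continuous function $g=f_0\,\bar\alpha_0^\top\dot\psi(\Delta_0)$ is nonzero at some interior point. Let $C_0$ be a small fixed cube around that point, with volume $|C_0|$. We treat the case $g>0$ on $C_0$; the other case only reverses the test below.

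\paragraph{The perturbations.}
Let $\delta\to0$, and partition $C_0$ into cubes $C_1,C_2,\ldots$ of a common side $h\geq\delta^{1/s}$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\chi_j$ be its rescaled copy on $C_j$. For sign vectors $\sigma$ and $\sigma'$, let
\[
\mu_\sigma=\tfrac12\sum_j\sigma_j\chi_j^2,\qquad\Delta_{\sigma'}=\Delta_0+\delta\sum_j\sigma_j'\chi_j^2 .
\]
Both $D$ and $Y$ take values in $\{-1,1\}$. We complete the observational distribution in one of two ways.

\emph{Construction I.} Set $r=1/2$ and $m_0=0$, and put $\gamma=1$.

\emph{Construction II.} Let $\ell=(\delta/2)^{1/t}$ and $\gamma=N\ell^d$. We use this construction only when $t<s$, so that $\ell\leq h$, and when $\gamma\to0$. Take a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{i\in\mathbb Z^d}\phi(x-i)^2=1$. With independent uniform signs $\xi_{ji}$, put
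\[
w(x)=\sum_j\chi_j(x)\sum_{i\in\mathbb Z^d}\xi_{ji}\,\phi(x/\ell-i).
\]
Then $w$ is bounded and symmetrically distributed, and $\e[w(x)^2]=\chi_j(x)^2$ on $C_j$. On $C_j$ set
\[
r=\tfrac12(1+\ell^{s_r}w),\qquad m_0=-\sigma_j'\ell^{s_m}w-\tfrac12\Delta_{\sigma'},
\]
and use the same formulas with $w=0$ outside $C_0$.

Derivatives of order $k$ of $w$ and $\chi_j^2$ are $O(\ell^{-k})$ and $O(h^{-k})$, and $s_m<s$ in Construction~II. So all the required H\"older norms are bounded. Also $G\to G_0$. Finally, $\var_{\rct}(D\mid X)\geq3/4$ and $\e_{\rct}[\bar\alpha^\top\psi(\Delta)]=1$, which gives $\Sigma\geq3/4$. For large $L$ and $n$, all these distributions belong to $\cp_0$ and satisfy its inequalities with room to spare.

\paragraph{Information in one cube.}
Given the covariates, let $O_{j,\pm}$ be the law of the observational pairs $(Z,Y)$ in $C_j$ when $\sigma'_j=\pm1$, averaged over the $\xi_{ji}$. We claim that
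\begin{equation}
\label{eq:one_cube}
\e\,\hel(O_{j,+},O_{j,-})\lesssim\gamma Nh^d\delta^2 .
\end{equation}
In Construction~I, each observation in $C_j$ contributes $O(\delta^2)$, which proves the claim.

In Construction~II, the probability that $(2Z-1,Y)=(z,y)$ at a point of $C_j$ is
\begin{equation}
\label{eq:pmf}
\tfrac14\big(1+z\ell^{s_r}w\big)\big(1-y\sigma_j'\ell^{s_m}w+yz\Delta_{\sigma'}/2\big),
\end{equation}
which lies in $[1/8,1]$ for large $n$. Join two observations in $C_j$ if their sup-norm distance is less than $2\ell$. Distinct connected components involve disjoint sets of the $\xi_{ji}$, so $O_{j,\pm}$ is a product over components. For an isolated observation, the average of \eqref{eq:pmf} is $\frac14(1+yz\Delta_0/2)$, because $\ell^t=\delta/2$. This does not depend on $\sigma_j'$.

Now fix a component of size $k\geq2$ and values $(z_i,y_i)$ for its members. Let
\[
F(a,b)=\e\prod_{i=1}^k\tfrac14\{1+z_iaw(X_i)\}\{1-y_ibw(X_i)+y_iz_i\Delta_0(X_i)/2\},
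\]
where the expectation is over $w$. The probability of these values is $F(\ell^{s_r},\sigma_j'\ell^{s_m})+O(k\delta)$. Symmetry of $w$ gives $F(0,b)=F(0,-b)$, and $|\partial_a\partial_bF|\lesssim k^2$ for $|a|\leq\ell^{s_r}$ and $|b|\leq\ell^{s_m}$. Integrating the mixed derivative shows that the two probabilities differ by $O(k^2\delta)$. There are $4^k$ possible values, each with probability at least $8^{-k}$. The component therefore contributes $O(32^kk^4\delta^2)$ to $\hel$.

Every component contains a spanning tree, so the expected number of components of size $k$ is at most
\[
\binom Nk k^{k-2}h^d(4\ell)^{d(k-1)}\leq e^kNh^d(4^d\gamma)^{k-1}.
\]
Since $\gamma\to0$, summing over $k\geq2$ proves \eqref{eq:one_cube}.

\paragraph{Two mixtures that cannot be distinguished.}
Let $\mathsf M_\pm$ be the law of both datasets when $\sigma$ is uniform and $\sigma'=\pm\sigma$. The covariates have the same law under both. Given the covariates, the cubes are independent, and the data outside $C_0$ have a common law. In $C_j$ the law is
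\[
\tfrac12\,R_{j,+}\otimes O_{j,\pm}+\tfrac12\,R_{j,-}\otimes O_{j,\mp},
\]
where $R_{j,\pm}$ is the law of the experimental outcomes in $C_j$ when $\sigma_j=\pm1$. If $C_j$ contains no experimental observation, the two laws coincide. Otherwise, convexity bounds their squared Hellinger distance by $\hel(O_{j,+},O_{j,-})$. There are at most $h^{-d}$ cubes and the two covariate samples are independent, so
\[
\hel(\mathsf M_+,\mathsf M_-)\lesssim\min(1,nh^d)\,\gamma N\delta^2 .
\]

Suppose that the conclusion of (a) or (b) fails. Pass to a subsequence along which $N/n^\rho$ tends to zero in case (a), or is bounded in case (b). Put $\delta=Kn^{-1/2}$. If $s<d/2$, take $h\asymp\delta^{1/s}$; otherwise use the single cube $C_0$. In either case $\min(1,nh^d)\lesssim(1+K)^{d/s}n^{1-A}$.

Let $A'=d/(2t)$. If $A'\leq A$, then $\rho=A$, and Construction~I gives
\[
\hel(\mathsf M_+,\mathsf M_-)\lesssim K^2(1+K)^{d/s}\,N/n^\rho .
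\]
If $A'>A$, then $t<s$ and $\rho=(A+A')/2<A'$. In Construction~II we have $\gamma\asymp K^{d/t}N/n^{A'}$, which tends to zero if $K$ is fixed or grows slowly, and
\[
\hel(\mathsf M_+,\mathsf M_-)\lesssim K^{2+d/t}(1+K)^{d/s}\,(N/n^\rho)^2 .
\]
Let $K\to\infty$ slowly enough in case (a), and let $K$ be a small enough constant in case (b). Then $\hel(\mathsf M_+,\mathsf M_-)\leq1/4$ for large $n$, so no test between the two mixtures is consistent.

\paragraph{A good estimator would give a consistent test.}
Let $\hat\tau$ be the estimator in (a) or (b). We first show that, uniformly over the constructed distributions,
\begin{equation}
\label{eq:linear}
\hat\tau=\bar\tau+\pn\varphi+o_p(\delta).
\end{equation}
In case (a), this holds because $\hat\tau-\bar\tau$ and $\pn\varphi$ are $O_p(n^{-1/2})$ and $K\to\infty$.

In case (b), we use the standard argument behind the convolution theorem. Along any sequence of these distributions, pass to a subsequence on which $\Sigma\to\Sigma_\infty$ and $\sqrt n(\hat\tau-\bar\tau,\pn\varphi)$ converges in law to some $(U,U')$. Both coordinates are $\mathcal N(0,\Sigma_\infty)$. For fixed $a\in\real$, multiply the density of $(D,X)$ by $1+a\varphi/\sqrt n$. Since $\varphi$ is bounded, the new distribution is in $\cp_0$ for large $n$. Its estimand is $\bar\tau+a\Sigma/\sqrt n+O(n^{-1})$, its oracle variance is $\Sigma+o(1)$, and its log likelihood ratio is $a\sqrt n\,\pn\varphi-a^2\Sigma/2+o_p(1)$. Applying \eqref{eq:clt} under the new distribution together with Le Cam's third lemma \citep[Theorem~6.6]{vdv1998} gives
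\[
\e[U\exp(aU'-a^2\Sigma_\infty/2)]=a\Sigma_\infty .
\]
Differentiating at $a=0$ yields $\e[UU']=\Sigma_\infty$, so $U=U'$ almost surely. This proves \eqref{eq:linear}.

Next write $\bar\tau(\Delta,\mu)$ for the estimand. Replacing $\Delta_0$ by $\Delta_{\pm\sigma}$ changes $u,G,v$ by amounts $du,dG,dv$ of order $\delta|C_0|$. The coefficient $\bar\beta_0$ at $(\Delta_0,\mu_\sigma)$ is $O(|C_0|)$, because $\mu_\sigma$ vanishes outside $C_0$. Hence
\begin{align*}
\bar\tau(\Delta_{\pm\sigma},\mu_\sigma)-\bar\tau(\Delta_0,\mu_\sigma)
&=\bar\alpha_0^\top dv+(du-dG\,\bar\alpha_0)^\top\bar\beta_0+O(\delta^2)\\
&=\pm\frac\delta2\sum_j\int g\chi_j^4+O(\delta|C_0|^2+\delta^2).
\end{align*}
The sum is $\gtrsim|C_0|$, and the constants do not depend on $C_0$ once it is small. We fix $C_0$ small enough that, for large $n$ and every $\sigma$, this difference has sign $\pm$ and magnitude $\gtrsim\delta$.

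Finally, let $\hat\tau_0$ be the statistic $u^\top G_n^{-1}v_n$ computed with the fixed function $\Delta_0$ in place of $\Delta$. By \eqref{eq:oracle},
\[
\hat\tau_0=\bar\tau(\Delta_0,\mu_\sigma)+\pn\varphi_0+O_p(n^{-1}),
\]
where $\varphi_0$ is the function $\varphi$ at $(\Delta_0,\mu_\sigma)$. The difference $\varphi-\varphi_0$ has mean zero and is $O(\delta)$ everywhere, so $\pn(\varphi-\varphi_0)=o_p(\delta)$. By \eqref{eq:linear}, the sign of $\hat\tau-\hat\tau_0$ is then a consistent test between $\mathsf M_+$ and $\mathsf M_-$. This contradiction proves (a) and (b).

\paragraph{Part (c).}
Let $A_0=1+d/(2s)$, so that $\rho_0=\max\{A_0,(A_0+A')/2\}$. Suppose $N\lesssim n^{\rho_0}$ along a subsequence. Take $\mu=0$, $\delta=Kn^{-1/2}$, $h\asymp\delta^{1/s}$, and $\sigma'$ uniform. Use Construction~I if $A'\leq A_0$. Otherwise $t<s$ and $\rho_0<A'$, so Construction~II applies. In both cases the right side of \eqref{eq:one_cube} is $\lesssim K^2$ for $K\leq1$.

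For small $K$, every estimate of each $\sigma_j'$ is therefore wrong with probability at least $1/4$. So every estimate of $\sigma'$ has at least one eighth of its signs wrong with probability at least $1/8$. Apply this to the sign vector whose $\psi(\Delta_{\sigma'})$ is closest to $\psi(\hat\Delta)$ in $L^2$. Since $g$ is bounded away from zero on $C_0$, each wrong sign contributes $\gtrsim\delta^2h^d$ to the squared distance between that function and $\psi(\Delta)$. By the triangle inequality, $\int|\psi(\hat\Delta)-\psi(\Delta)|^2\gtrsim K^2/n$ with probability at least $1/8$ under some member of $\cp_0$. This contradicts the hypothesis of (c). \qed

\section{Estimation of the treatment-control contrast}
\label{app:contrast}

This appendix proves Proposition~\ref{prop:contrast}. We fit a polynomial on each cell of a partition. Solving a local estimating equation exactly would invert a random matrix and could introduce a bias of order $1/(Mh^d)$, which may vanish arbitrarily slowly. We instead take a fixed number of approximate Newton steps on independent batches.

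\subsection{The common scheme}

Let $T=\lceil\max\{5,2d/\min(s_r,1)\}\rceil$ and $\eta=N^{-1/T}$. Assign each triple at random to one of the batches $0,\ldots,T$. The batches are independent Poisson processes with mean size $\nu=N/(8T+8)$.

Using batch $0$, average $Z$ within each cube of a regular grid of side $\asymp N^{-1/(2d)}$, and truncate to $[1/L,1-1/L]$ to obtain $\hat r$. With probability tending to one, each cube contains $\gtrsim N^{1/2}$ points. Hoeffding's inequality and a union bound then give
\[
\|\hat r-r\|_\infty\lesssim N^{-1/5}+N^{-\min(s_r,1)/(2d)}\lesssim\eta
\]
with probability tending to one. We condition on batch $0$ and work on this event. Put $\omega=r(1-r)$ and $\hat\omega=\hat r(1-\hat r)$.

Let $\ell$ and $H$ be the largest dyadic numbers with $\ell^d\leq M/N^2$ and $H^d\leq1/N$. Then $\ell\leq H\leq h$ and $\kappa\asymp H^t(\ell/H)^{t_*}$. Let $k=\lceil\max(s,s_r,s_m)\rceil$, and let $b_0:[0,1]^d\to\real^q$ list the monomials of degree at most $k$. On a dyadic cube $C$ of side $h_C$, let $b$ be the rescaled copy of $b_0$. By Taylor's theorem there is a bounded vector $\theta^*$ with $|\Delta-b^\top\theta^*|\lesssim h_C^s$ on $C$.

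In the next two subsections we define $\cg$ and a $\cg$-measurable partition into dyadic cells $C$ with
\begin{equation}
\label{eq:partition}
h_C\geq h,\qquad\sum_Ch_C^{d+2s}=O_p(h^{2s}).
\end{equation}
For each cell and each batch $j\geq1$, we also define a linear map $\cl_j$ that sends a response $F$, evaluated at that batch's observations in the cell, to $\real^q$. Write $Q_j=\cl_j(Zb^\top)$, computed column by column, and $\zeta_j=\cl_j(Y-Zb^\top\theta^*)$. Given $\cg$, the pairs $(Q_j,\zeta_j)$ will be independent across cells and batches and will satisfy
\begin{equation}
\label{eq:local}
|\e Q_j-I|\lesssim\eta,\qquad|\e\zeta_j|\lesssim h_C^s+\kappa,\qquad\var(Q_j)+\var(\zeta_j)\lesssim\frac1{Mh_C^d}.
\end{equation}
Here and in the rest of this subsection, moments are conditional on $\cg$, and $\var$ is the sum of the variances of the entries.

On the cell $C$, our estimate is $b^\top\theta_T$, where
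\[
\theta_0=0,\qquad\theta_j=\theta_{j-1}+\cl_j(Y-Zb^\top\theta_{j-1}).
\]
The errors $\varepsilon_j=\theta_j-\theta^*$ satisfy $\varepsilon_j=(I-Q_j)\varepsilon_{j-1}+\zeta_j$. By independence, $\e\varepsilon_j=(I-\e Q_j)\e\varepsilon_{j-1}+\e\zeta_j$. All these means are thus bounded, and since $\eta^T=1/N$,
\[
|\e\varepsilon_T|\lesssim N^{-1}+h_C^s+\kappa .
\]
Moreover,
\[
\varepsilon_j-\e\varepsilon_j=(I-Q_j)(\varepsilon_{j-1}-\e\varepsilon_{j-1})-(Q_j-\e Q_j)\e\varepsilon_{j-1}+(\zeta_j-\e\zeta_j).
\]
As $\e|I-Q_j|^2\lesssim1$ and $T$ is fixed, induction gives $\var(\varepsilon_T)\lesssim1/(Mh_C^d)$.

Split the error of the estimated function into its conditional mean $\bar e$ and a centered part $e^\circ$. Both covariate densities are bounded, so \eqref{eq:partition} gives $\|\bar e\|=O_p(h^s+\kappa+N^{-1})$, and $\e\|e^\circ\mathbf 1_C\|^2\lesssim1/M$ for each cell. There are at most $h^{-d}$ cells, so $\e\|e^\circ\|^2\lesssim1/(Mh^d)$. Independence across cells gives
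\[
\e\langle c,e^\circ\rangle^2=\sum_C\e\langle c\mathbf 1_C,e^\circ\mathbf 1_C\rangle^2\lesssim\frac1M\sum_C\|c\mathbf 1_C\|^2=\frac{\|c\|^2}M .
\]
These are the claimed bounds on $S$ and $W$. It remains to establish \eqref{eq:partition} and \eqref{eq:local}.

\subsection{Known covariate density}

Let $\cg$ be generated by batch $0$, and take the cells to be all dyadic cubes of side $h$. Let $\Pi$ be the Lebesgue $L^2$ projection onto functions that are polynomials of degree at most $2k$ on each dyadic cube of side $\ell$. Its kernel $\Pi(x,x')$ is $O(\ell^{-d})$ and vanishes unless $x$ and $x'$ lie in the same such cube. Put $w_i=1/\{\nu f_{\obs}(X_i)\}$ and $\Gamma=\int_C\hat\omega bb^\top$, so that $|\Gamma^{-1}|\lesssim h^{-d}$. Summing over the observations of batch $j$ in $C$, define
\[
\cl_j(F)=\Gamma^{-1}\Big\{\sum_iw_ib(X_i)Z_iF_i-\sum_{i\neq i'}w_iw_{i'}b(X_i)Z_i\,\Pi(X_i,X_{i'})F_{i'}\Big\}.
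\]
These maps are independent across cells and batches by the Poisson property.

We use the following moment formulas \citep[Chapters~4 and~12]{last2017}. For a Poisson process with intensity $\Lambda$ and a symmetric kernel $g$, the sum of $g$ over ordered pairs of distinct points has mean $\iint g\,d\Lambda^2$ and variance $4\int(\int g\,d\Lambda)^2d\Lambda+2\iint g^2d\Lambda^2$. Consequently the expression in braces has mean
\[
\int_Cb\,\big\{\e_{\obs}[ZF\mid X]-r\,\Pi(\e_{\obs}[F\mid X])\big\}.
\]
Taylor approximation gives $|(I-\Pi)(rb)|\lesssim\ell^{s_r}$ and $|(I-\Pi)m_0|\lesssim\ell^{s_m}$ on $C$. For $F=Zb^\top$, the mean is therefore $\int_C\omega bb^\top+O(h^d\ell^{s_r})=\Gamma+O(h^d\eta)$. For $F=Y-Z\Delta(X)$, whose conditional mean given $(X,Z)$ is $m_0(X)$, it is
\[
\int_Crb\,(I-\Pi)m_0=\int_C\{(I-\Pi)(rb)\}\{(I-\Pi)m_0\}=O(h^d\ell^t).
\]
For $F=Z(\Delta-b^\top\theta^*)$, it is $O(h^{d+s})$. Since $\kappa\asymp\ell^t$, this proves the first two bounds in \eqref{eq:local}.

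Each of these responses has a bounded conditional second moment. The single sum therefore has variance $\lesssim h^d/N$. By the formula above, applied to the symmetrized kernel, the double sum has variance $\lesssim h^d/N+h^d/(N^2\ell^d)\lesssim h^d/M$. Multiplying by $|\Gamma^{-1}|^2$ gives the third bound.

\subsection{Unknown covariate density}

Now let $\cg$ be generated by batch $0$ and the covariates of all batches. Fix disjoint dyadic cubes $E_0,E_1,\ldots,E_q\subset[0,1]^d$ of a common side with the following property: the $q\times q$ matrices whose $i$th column lies in the convex hull of $b_0(E_i)$, $i=1,\ldots,q$, have uniformly bounded inverses. Small cubes around $q$ generic points have this property. For any cube $C$, let $E_i(C)$ be the corresponding subcube of $C$.

\paragraph{Local contrasts.}
Call the dyadic cubes of side $H$ \emph{blocks}. A block $B$ is \emph{usable} for a batch if the batch has exactly one point $x_i$ in $E_i(B)$ for each $i=1,\ldots,q$, and exactly two points $x_0,x_{-1}$ in $E_0(B)$, with $|x_0-x_{-1}|\leq\ell$. These events are independent across blocks. Since $\nu H^d\asymp1$ and $f_{\obs}\asymp1$, each has probability $\gtrsim(\ell/H)^d\asymp M/N$.

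In a usable block, set $a_0=1$ and $a_{-1}=-1$, and choose $a_1,\ldots,a_q$ so that $\sum_ia_iP(x_i)=0$ for every polynomial $P$ of degree at most $k$. By the choice of the $E_i$, the solution is unique and $|a_i|\lesssim\ell/H$ for $i\geq1$. Rescale the weights so that $\sum_ia_i^2=1$, and put $V_B(F)=\sum_ia_iF_i$. This is the contrast used by \citet{hou2026}. If $f\in\ch^a$ with $a\leq k$, subtracting its Taylor polynomial at $x_0$ shows that
\[
|V_B(f)|\lesssim\ell^a+(\ell/H)H^a\lesssim H^a(\ell/H)^{\min(a,1)}.
\]
In particular,
\begin{equation}
\label{eq:contrast}
|V_B(r)|\lesssim\eta,\qquad|V_B(r)V_B(m_0)|\lesssim\kappa .
\end{equation}

\paragraph{The partition.}
Take $K_0$ large enough that $E_i(C)$ is a union of blocks whenever $C$ is dyadic and $h_C\geq h$. The expected number of usable blocks in $E_i(C)$ is then at least $2c_1Mh_C^d$, for a constant $c_1>0$. Call $C$ \emph{good} if, for every batch $1,\ldots,T$ and every $i=1,\ldots,q$, the cube $E_i(C)$ contains at least $J_C=\lceil c_1Mh_C^d\rceil$ usable blocks. By Chernoff's bound, $C$ fails to be good with probability at most $qT\exp(-c_1Mh_C^d/4)$.

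The unit cube is good with probability tending to one; if it is not, return the estimate zero. Otherwise, starting from the unit cube, split a cube into its $2^d$ children whenever its side exceeds $h$ and all its children are good. Every cell of the resulting partition is good. A point $x$ lies in a cell of side $2^ih$, $i\geq1$, only if the dyadic cube of that side containing $x$ has a child that is not good. This has probability $\lesssim\exp(-c_22^{id})$ for a constant $c_2>0$. Integrating over $x$,
\[
\e\sum_Ch_C^{d+2s}\lesssim h^{2s}\Big\{1+\sum_{i\geq1}2^{2is}\exp(-c_22^{id})\Big\}\lesssim h^{2s},
\]
which proves \eqref{eq:partition}.

\paragraph{The linear maps.}
For a cell $C$ and batch $j$, select the first $J_C$ usable blocks, in a fixed order, from each of $E_1(C),\ldots,E_q(C)$. For a selected block $B$, let $\bar b_B=\sum_ia_i^2b(x_i)$ and $\hat\omega_B=\hat\omega(x_0)$. Define
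\[
\Gamma=\sum_B\hat\omega_B\bar b_B\bar b_B^\top,\qquad\cl_j(F)=\Gamma^{-1}\sum_B\bar b_B\,V_B(Z)V_B(F).
\]
If $B\subset E_i(C)$, then $\bar b_B$ lies in the convex hull of $b_0(E_i)$. Group the selected blocks into $J_C$ sets, each with one block from every $E_i(C)$. Each set contributes a matrix whose smallest eigenvalue is $\gtrsim1$, so $|\Gamma^{-1}|\lesssim1/J_C$.

Given $\cg$, the matrix $\Gamma$ is fixed, and the summands are independent across blocks, cells and batches, with bounded second moments. This gives the variance bound in \eqref{eq:local}. For the means, we have
\[
\e[V_B(Z)V_B(F)\mid\cg]=V_B(r)\,V_B(\e_{\obs}[F\mid X])+\sum_ia_i^2\,\mathrm{Cov}_{\obs}(Z,F\mid X=x_i).
\]
For $F=Zb^\top$, the covariance is $\omega(x_i)b(x_i)^\top$, and $\omega(x_i)=\hat\omega_B+O(\eta)$. By \eqref{eq:contrast}, the right side is $\hat\omega_B\bar b_B^\top+O(\eta)$, so $\e[Q_j\mid\cg]=I+O(\eta)$. For $F=Y-Z\Delta(X)$, the covariance vanishes and the right side is $V_B(r)V_B(m_0)=O(\kappa)$. For $F=Z(\Delta-b^\top\theta^*)$, it is $O(h_C^s)$. This establishes \eqref{eq:local} and completes the proof of Proposition~\ref{prop:contrast}. \qed

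\end{document}
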